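\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Assmp}{Assumption}
\newtheorem{Lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\up}{\underline{p}}
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Posterior Consistency\\[4pt] for Higher Order Hidden Markov Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 6mm
\begin{center}{\Large\bf Abstract}\end{center}
We revisit the theorem of Sarkar and Dunson that the posterior of a higher order hidden Markov model is strongly consistent for the joint density of finitely many consecutive observations.
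We give a short, self-contained proof.
The posterior is multiplied by the integrated likelihood ratio of the complete data, and the square root of the product is bounded by the Cauchy--Schwarz inequality, using blocks of observations separated by gaps.
No tests, concentration theorems or limit theory for the observed likelihood are needed.
The only probabilistic limit theorem used is the strong law for independent variables.
The proof also dispenses with three regularity conditions on the emission densities and requires only ordinary Kullback--Leibler support for them.

\vskip 5mm
\noindent\underline{\bf Some Key Words}: Bayesian nonparametrics, Complete data likelihood, Higher order hidden Markov models, Posterior consistency.

\medskip
\noindent\underline{\bf Short/Running Title}: Consistency for Higher Order Hidden Markov Models

\section{Introduction}

Hidden Markov models (HMMs) explain a sequence of observations $\{\by_t\}$ through an unobserved Markov chain $\{c_t\}$ on a finite set.
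In a higher order HMM (HOHMM) of maximal order $q$, the chain may remember its last $q$ values, so that
\[
p(c_t\mid \bc_{1:(t-1)},\by_{1:(t-1)})=p(c_t\mid \bc_{(t-q):(t-1)}),
\qquad
p(\by_t\mid \bc_{1:t},\by_{1:(t-1)})=f_{c_t}(\by_t).
\]
A basic requirement on a Bayesian analysis of such a model is that the posterior concentrate, as the sample grows, around the true density of $\ell$ consecutive observations.

Two features make this harder to verify than for independent data.
The likelihood is a sum over latent paths, so its logarithm is not additive.
The observations are also dependent, so the usual exponential bounds do not apply directly.

For first order models, Gassiat and Rousseau (2014) obtained concentration rates for the marginal densities.
Vernet (2015) proved consistency with nonparametric emission densities.
Her proof verifies the conditions of a general theorem of Barron (1988).
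It builds tests from the concentration inequality of Rio (2000), and it controls the denominator of the posterior by a Kullback--Leibler bound together with a limit theorem of Douc \emph{et al.}\ (2004) for the log likelihood.
Sarkar and Dunson (2018, Theorem 1) extended the result to HOHMMs along the same route, adding a coupling construction and bounds on the mixing coefficients of a chain of blocks.
Douc \emph{et al.}\ (2020) treated parametric partially observed models, for which they deduced posterior consistency from consistency of the maximum likelihood estimator.

In this article, we prove the theorem of Sarkar and Dunson directly.
Let $Z_T$ be the likelihood ratio of the \emph{complete} data $(\bc_{1:T},\by_{1:T})$, integrated against the prior $\Pi$.
Its integrand is a plain product, and the strong law shows that $Z_T$ is not exponentially small.
By Bayes' formula, expectations weighted by $Z_T\,\Pi(A\mid\by_{1:T})$ are bounded by expectations under the parameters in $A$.
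One application of the Cauchy--Schwarz inequality then shows that this product is exponentially small when $A$ is a small set away from the truth.
Summing over a cover and dividing by $Z_T$ finishes the proof.

The ingredients have precedents.
Douc \emph{et al.}\ (2020) used the complete data likelihood ratio to bound the observed one from below, and our treatment of $Z_T$ follows the argument of Schwartz (1965).
Summing square roots over a cover, in place of testing, is due to Walker (2004).
Choi and Ramamoorthi (2008) recast that method through Hellinger affinities and suggested that it should extend to dependent data, and Antoniano-Villalobos and Walker (2015) studied consistency in this spirit for observed Markov chains.
We separate two densities by the sign of their difference, as do the tests in the HMM papers above.
Leaving gaps between blocks is a classical device of Bernstein, and the contraction of a positive transition matrix is Doeblin's; Sarkar and Dunson already noted that the latent chain can be read in steps of length $q$.
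Our contribution is to combine these devices so that the observed likelihood never has to be estimated and no general theorem has to be invoked.

Section \ref{sec: model} sets up the model, states the theorem and checks that it contains the original one.
Section \ref{sec: discussion} comments on the argument.
The complete proof is in the Supplementary Materials, which follow the references.

\section{Higher Order Hidden Markov Model}\label{sec: model}

\subsection{Transition Probabilities and Emission Distributions}

The latent states take values in $\{1,\dots,C\}$, and the observations lie in a space $\Y$ with a $\sigma$-finite measure $\lambda$.
The parameter is $\bt=(\bp,\bff)$, where $\bp=\{p_{c_{q+1}\mid \bc_{1:q}}\}$ is the transition tensor and $\bff=(f_1,\dots,f_C)\in\F$ is a vector of densities with respect to $\lambda$.
As usual, $f_c(\by)$ is taken to be jointly measurable in $(\bff,\by)$.
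Fix $0<\up<1/C$, and let $\Theta(\up)$ be the set of parameters whose transition probabilities are all at least $\up$.

For $\bt\in\Theta(\up)$, the $q$-tuples $\bc_{1:q},\bc_{(q+1):2q},\dots$ form a first order chain.
Each entry of its transition matrix $Q$ is a product of $q$ transition probabilities, and hence is at least $\up^{q}$.
The stationary distribution $\pi$ is therefore unique, and its entries are at least $\up^{q}$ because $\pi=\pi Q$.
We write $P_{\bt}$ and $\E_{\bt}$ for the law of the stationary HOHMM and its expectation.

\subsection{Likelihood Factorization}

For $T\geq q$, the densities of the complete data and of the observed data are
\[
L_T(\bt)=\pi_{\bc_{1:q}}\prod_{t=q+1}^{T}p_{c_t\mid\bc_{(t-q):(t-1)}}\prod_{t=1}^{T}f_{c_t}(\by_t),
\qquad
f^{\star}_{1:T}(\by_{1:T}\mid\bt)=\sum_{\bc_{1:T}}L_T(\bt).
\]
A prior $\Pi$ gives the posterior
\begin{equation}\label{eq: Bayes}
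\Pi(A\mid\by_{1:T})=\frac{\int_A f^{\star}_{1:T}(\by_{1:T}\mid\bt)\,\Pi(d\bt)}{\int f^{\star}_{1:T}(\by_{1:T}\mid\bt)\,\Pi(d\bt)}.
\end{equation}
For definiteness, we set it equal to the prior where the denominator is zero or infinite.

\subsection{Posterior Consistency}

Let $\bt_0=(\bp_0,\bff_0)$ be the true parameter, with emission densities $f_{c,0}$.
Define
\[
D_\ell(\bt,\bt')=\|f^{\star}_{1:\ell}(\cdot\mid\bt)-f^{\star}_{1:\ell}(\cdot\mid\bt')\|_1,
\qquad
d(\bff,\bff')=\max_c\|f_c-f'_c\|_1,
\]
and let $\N(\delta,\F_T,d)$ be the least number of $d$-balls of radius $\delta$ that cover a set $\F_T\subset\F$.

\begin{Assmp}\label{assmp}
\leavevmode
\begin{enumerate}
\item[a.] The data have law $P_{\bt_0}$ with $\bt_0\in\Theta(\up)$, and $\Pi\{\Theta(\up)\}=1$.
\item[b.] For every $\delta>0$, the prior gives positive mass to
\[
K_\delta=\Big\{\bt\in\Theta(\up):\ \|\bp-\bp_0\|_\infty<\delta,\ \ \max_c\int f_{c,0}\log\frac{f_{c,0}}{f_c}\,d\lambda<\delta\Big\}.
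\]
\item[c.] For every $\delta,\eta>0$, there are $\beta>0$ and sets $\F_T\subset\F$ such that, for all large $T$,
\[
\Pi(\bff\notin\F_T)\leq e^{-\beta T},\qquad \N(\delta,\F_T,d)\leq e^{\eta T}.
\]
\end{enumerate}
\end{Assmp}

\begin{Thm}\label{thm}
Let Assumption \ref{assmp} hold, and let $\ell\geq q$ and $\epsilon>0$.
There is $b>0$ such that, $P_{\bt_0}$-almost surely,
\[
e^{bT}\,\Pi\{\bt: D_\ell(\bt_0,\bt)\geq\epsilon\mid\by_{1:T}\}\to0.
\]
In particular, $\Pi\{\bt: D_\ell(\bt_0,\bt)<\epsilon\mid\by_{1:T}\}\to1$ almost surely.
\end{Thm}

The proof is in Section \ref{sec: proof}.
The last sentence is the conclusion of Theorem 1 of Sarkar and Dunson (2018), and their hypotheses imply ours, as we now check.

Part (a) is their setting.
They impose the restriction $\Pi\{\Theta(\up)\}=1$ in the text that precedes their Assumption 1, and they use it in their proof.
Section \ref{sec: additional} shows that their theorem would be false without it.

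For part (b), they require, for every $\delta>0$, a subset of $\Theta(\up)$ of positive prior mass on which $\|\bp-\bp_0\|_\infty<\delta$ and
\[
\max_c\int f_{c,0}\,\max_k\log\frac{f_{k,0}}{f_k}\,d\lambda<\delta.
\]
Taking $k=c$ shows that such a set lies in $K_\delta$.
They also impose positivity, boundedness and integrability conditions on $\bff$, and prior independence of $\bp$ and $\bff$.
We need none of these.

For part (c), they require, for every $\epsilon'>0$, sets $\F_T$ whose complements have exponentially small prior mass and for which
\[
\sum_{T\geq1}\N\Big(\frac{\epsilon'}{36\ell},\F_T,d\Big)\exp\Big(-\frac{T\epsilon'^{\,2}C^2\up^2}{32\ell}\Big)<\infty.
\]
Given $\delta$ and $\eta$, take $\epsilon'$ so small that $\epsilon'/(36\ell)\leq\delta$ and $\epsilon'^{\,2}C^2\up^2/(32\ell)\leq\eta$.
The terms of the series are eventually at most one, which gives (c).

\section{Discussion}\label{sec: discussion}

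We obtained posterior consistency for HOHMMs from two elementary lemmas, one for the latent structure and one for the serial dependence.
The order $q$ affects only a constant in the first lemma and the length of the gaps in the second.
The form of the prior plays no role, so the result applies to the tensor factorization priors of Sarkar and Dunson whenever they satisfy Assumption \ref{assmp}.

Much of the saving comes from not tracking constants.
The sieve condition holds at every scale, so any positive exponent suffices, and the mixing rate of the chain need not be matched to the constants in that condition.
This is also useful because the mixing rate stated in the original proof can fail when $q>1$; see Section \ref{sec: additional}.
We have not pursued contraction rates, for which the length of the gaps would have to grow with $T$.

\section*{References}

\refmark Antoniano-Villalobos, I. and Walker, S. G. (2015). Bayesian consistency for Markov models. \emph{Sankhy\=a A}, 77, 106--125.

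\refmark Barron, A. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

\refmark Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. \emph{IMS Collections}, 3, 170--186.

\refmark Douc, R., Moulines, E., and Ryd\'en, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Annals of Statistics}, 32, 2254--2304.

\refmark Douc, R., Olsson, J., and Roueff, F. (2020). Posterior consistency for partially observed Markov models. \emph{Stochastic Processes and their Applications}, 130, 733--759.

\refmark Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. \emph{Bernoulli}, 20, 2039--2075.

\refmark Rio, E. (2000). In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 330, 905--908.

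\refmark Sarkar, A. and Dunson, D. B. (2018). Bayesian higher order hidden Markov models. arXiv:1805.12201.

\refmark Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4, 10--26.

\refmark Vernet, E. (2015). Posterior consistency for nonparametric hidden Markov models with finite state space. \emph{Electronic Journal of Statistics}, 9, 717--752.

\refmark Walker, S. (2004). New approaches to Bayesian consistency. \emph{Annals of Statistics}, 32, 2028--2043.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\begin{center}{\Large\bf Summary}\end{center}
Section \ref{sec: proof} contains the whole proof of Theorem \ref{thm}.
Section \ref{sec: additional} gives two examples, which the proof does not use.

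\section{Proof of Theorem \ref{thm}}\label{sec: proof}

\subsection{Background}

Write $\E_0=\E_{\bt_0}$, and define
\[
Z_T=\int\frac{L_T(\bt)}{L_T(\bt_0)}\,\Pi(d\bt),
\qquad
R_T(A)=Z_T\,\Pi(A\mid\by_{1:T}).
\]
For any nonnegative function $\psi$ of $\by_{1:T}$ alone,
\begin{equation}\label{eq: change}
\E_0\{R_T(A)\,\psi\}\leq\int_A\E_{\bt}(\psi)\,\Pi(d\bt).
\end{equation}
Indeed, the density $L_T(\bt_0)$ cancels the denominator in $Z_T$, and summing $\int L_T(\bt)\Pi(d\bt)$ over $\bc_{1:T}$ gives the denominator of (\ref{eq: Bayes}), which cancels in turn.
The inequality arises only from adding back the set where $L_T(\bt_0)=0$.

\begin{Lem}\label{lem: Z}
For every $b>0$, $e^{bT}Z_T\to\infty$ almost surely under $P_{\bt_0}$.
\end{Lem}

\begin{proof}
Choose $\delta>0$ with $\delta/\up+\delta<b$, and fix $\bt\in K_\delta$.
Each true transition probability is at most $1+\delta/\up$ times the corresponding entry of $\bp$, and $\pi\geq\up^q$.
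Hence
\[
\log\frac{L_T(\bt_0)}{L_T(\bt)}\leq q\log\frac1{\up}+\frac{T\delta}{\up}+\sum_{t=1}^{T}\log\frac{f_{c_t,0}(\by_t)}{f_{c_t}(\by_t)}.
\]
Given the latent sequence, the summands with $c_t=c$ are independent and identically distributed, with mean in $[0,\delta)$.
By the strong law, applied to each state that is visited infinitely often, the sum is almost surely at most $T\delta+o(T)$.
Thus $e^{bT}L_T(\bt)/L_T(\bt_0)\to\infty$ almost surely.
By Fubini's theorem, almost surely this holds for $\Pi$-almost every $\bt\in K_\delta$.
Since $\Pi(K_\delta)>0$, Fatou's lemma gives the claim.
\end{proof}

For a bounded function $h$ on $\Y^\ell$, we abbreviate $\E_{\bt}h(\by_{1:\ell})$ to $\E_{\bt}h$.

\begin{Lem}\label{lem: gaps}
For every $\gamma\in(0,1]$ there is an integer $m\geq\ell$ such that the blocks $\bx_i=\by_{(im-\ell+1):im}$ satisfy
\[
\E_{\bt}\exp\Big\{\gamma\sum_{i=1}^{n}h(\bx_i)\Big\}\leq\exp\{n\gamma(\E_{\bt}h+2\gamma)\}
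\]
for all $n\geq0$, all $\bt\in\Theta(\up)$ and all measurable $h:\Y^\ell\to[-1,1]$.
\end{Lem}

\begin{proof}
Subtracting $\up^q$ from every entry of $Q$ leaves a nonnegative matrix $Q'$ with row sums $\rho=1-(C\up)^q<1$.
For any probability vector $\nu$, we therefore have
\[
\|\nu Q-\pi\|_1=\|(\nu-\pi)Q'\|_1\leq\rho\|\nu-\pi\|_1.
\]
Choose $k\geq1$ with $2\rho^k\leq\gamma$, and let $m=(k-1)q+\ell$.

For $i\geq2$, condition on the states and observations up to time $(i-1)m$.
The first $q$ latent states of block $i$ are reached from the last $q$ known states by $k$ steps of $Q$.
Their conditional law is thus within $2\rho^k\leq\gamma$ of $\pi$ in $L_1$.
Given these $q$ states, the block is independent of that past.
So the conditional mean of $h(\bx_i)$ is at most $\E_{\bt}h+\gamma$.
For $i=1$, the same bound on the mean holds by stationarity.
Since $e^u\leq1+u+u^2$ for $|u|\leq1$, the conditional mean of $e^{\gamma h(\bx_i)}$ is at most
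\[
1+\gamma\,\E_{\bt}h+2\gamma^2\leq\exp\{\gamma(\E_{\bt}h+2\gamma)\}.
\]
Apply this for $i=n,n-1,\dots,1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Since $D_\ell\leq2$, we may assume $\epsilon\leq2$.
Let $B=\{\bt\in\Theta(\up):D_\ell(\bt_0,\bt)\geq\epsilon\}$ and $\gamma=\epsilon/6$.
Take $m$ from Lemma \ref{lem: gaps}, and let $n=\lfloor T/m\rfloor$ and $\eta=\gamma^2/(4m)$.

\medskip\noindent\textbf{One small set.}
Let $A\subset B$ be nonempty, with $D_\ell$-diameter at most $\gamma$.
Pick $\bt_1\in A$, and let $h$ be the sign of $f^{\star}_{1:\ell}(\cdot\mid\bt_1)-f^{\star}_{1:\ell}(\cdot\mid\bt_0)$.
Then $\E_{\bt_1}h-\E_0h=D_\ell(\bt_0,\bt_1)\geq6\gamma$, so $\E_{\bt}h-\E_0h\geq5\gamma$ for every $\bt\in A$.
Put $S=\gamma\sum_{i=1}^{n}h(\bx_i)$.
The Cauchy--Schwarz inequality, (\ref{eq: change}), and Lemma \ref{lem: gaps} for $h$ and $-h$ give
\begin{align*}
\big\{\E_0\sqrt{R_T(A)}\big\}^2
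&\leq\E_0(e^{S})\,\E_0\{R_T(A)e^{-S}\}
\leq\int_A\E_0(e^{S})\,\E_{\bt}(e^{-S})\,\Pi(d\bt)\\
&\leq\int_A\exp\{n\gamma(\E_0h-\E_{\bt}h+4\gamma)\}\,\Pi(d\bt)
\leq e^{-n\gamma^2}.
\end{align*}
As $n\geq T/m-1$ and $e^{\gamma^2/2}<2$, it follows that
\begin{equation}\label{eq: cell}
\E_0\sqrt{R_T(A)}\leq2e^{-2\eta T}.
\end{equation}

\medskip\noindent\textbf{Summing over a cover.}
Let $w_{\bt}$ be the law of $\bc_{1:\ell}$, a point of the simplex in $\mathbb{R}^{C^\ell}$.
The density $f^{\star}_{1:\ell}(\cdot\mid\bt)$ is a mixture of products of $\ell$ emission densities, with weights $w_{\bt}$.
Changing the weights and then one factor at a time gives
\[
D_\ell(\bt,\bt')\leq\|w_{\bt}-w_{\bt'}\|_1+\ell\,d(\bff,\bff').
\]
Cover the simplex by a finite number $M$ of $L_1$-balls of radius $\gamma/4$.
Take $\beta$ and $\F_T$ from Assumption \ref{assmp}(c), with $\delta=\gamma/(4\ell)$ and the above $\eta$.
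For large $T$, pairing these $M$ balls with the balls that cover $\F_T$ shows that $B$ is the union of at most $Me^{\eta T}$ sets of diameter at most $\gamma$ and one set $A_0$ with $\Pi(A_0)\leq e^{-\beta T}$.
By (\ref{eq: change}) with $\psi=1$, we have $\E_0\sqrt{R_T(A_0)}\leq e^{-\beta T/2}$.
The square root is subadditive, so (\ref{eq: cell}) gives
\[
\E_0\sqrt{R_T(B)}\leq e^{-\beta T/2}+2Me^{-\eta T}.
\]

Fix $0<b<\min(\beta/2,\eta)$.
The series $\sum_Te^{bT}\sqrt{R_T(B)}$ has finite expectation, so $e^{2bT}R_T(B)\to0$ almost surely.
By Lemma \ref{lem: Z},
\[
e^{bT}\,\Pi(B\mid\by_{1:T})=\frac{e^{2bT}R_T(B)}{e^{bT}Z_T}\to0\quad\text{almost surely}.
\]
This proves Theorem \ref{thm}. \qed

\section{Some Additional Results}\label{sec: additional}

\subsection{The Restriction on the Prior Cannot Be Omitted}

Take $q=\ell=1$, $C=2$, $\up=1/4$ and $\Y=\{0,1\}$.
Let the chain switch state with probability $s$ at each step.
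State 1 always emits 0, and state 2 emits 1 with probability $r$.
Give $r$ a uniform prior on $(0,1)$ and, independently, give $s$ the density $1/(2\sqrt{s})$ on $(0,1)$.
The truth is $(s,r)=(1/2,0)$, so all observations equal 0 and $D_1(\bt_0,\bt)=r$.
Every condition of Sarkar and Dunson holds, except that $\Pi\{\Theta(\up)\}<1$.
In particular, the sieve condition holds because $\F$ is totally bounded.

Let $T\geq2$, and let $V$ and $W$ count the visits to state 2 and the switches up to time $T$.
The likelihood is $\E\{(1-r)^V\mid s,r\}$.
Below, probabilities and expectations average over both the chain and the prior on $s$.
The integral of the likelihood over $\{r\geq1/2\}$ is at least
\[
\tfrac12P(V=0)\geq\tfrac14(1-1/T)^{T-1}P(s\leq1/T)\geq\frac1{4e\sqrt{T}}.
\]
Now $V\geq W/2$, and $W$ is Binomial$(T-1,s)$ given $s$, so that $\E\{1/(W+1)\mid s\}\leq1/(Ts)$.
The integral of the likelihood over all parameters is therefore
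\[
\E\frac1{V+1}\leq\E\min\Big(1,\frac2{Ts}\Big)\leq2\sqrt{2/T}.
\]
Hence $\Pi\{D_1(\bt_0,\bt)\geq1/2\mid\by_{1:T}\}\geq1/(8\sqrt2\,e)$ for all $T\geq2$, and the posterior is inconsistent.

\subsection{The Mixing Rate of a Higher Order Chain}

Section S.2.1 of Sarkar and Dunson (2018) bounds by $(1-C\up)^j$ the total variation distance between the law of $c_j$, given the initial states, and its stationary law.
Their coupling keeps two chains equal after they agree once, whereas chains of order $q$ need to agree at $q$ consecutive times.
The bound can indeed fail.
Let $C=q=2$ and $\up=1/4$, and let $c_t=c_{t-2}$ with probability $3/4$.
Then $c_4=c_0$ with probability $5/8$ from any start, so the distance at $j=4$ is $1/8$, while the bound is $1/16$.
Lemma \ref{lem: gaps} uses instead the factor $1-(C\up)^q$ for every $q$ steps.
Theorem \ref{thm} shows that their consistency theorem nevertheless holds with its constants unchanged.

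\end{document}
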